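# Sparse Panel Regressions with Heavy Tails and Slow Mixing: Oracle Inequalities and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper sharpens the oracle inequality of Babii, Ball, Ghysels, and Striaukas for the pooled sparse-group LASSO with $N$ independent heavy-tailed $\tau$-mixing series of length $T$. That inequality requires the number of covariates $p$ to be at most a power of $NT$. We first improve it under the original assumptions. For $s$-sparse regressions with common second moments and $NT\gtrsim s^3\log p$, we then show that a median version of the estimator attains the Gaussian rate $s\log(ep/s)/NT$ once $N\gtrsim\log p/\log(eT)$. This number of entities is necessary, up to a constant, even for consistency. For fixed $N$ and $s$ and mixing coefficients of order $k^{-a}$, the minimax estimation error is $1\wedge(T^{-1/2}+T^{-a}p^{1/N})$ up to logarithms.

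## 1 Introduction

We study how many covariates a pooled panel regression can support when the data have few moments and mix at a polynomial rate. Our starting point is Theorem 3.1 of Babii, Ball, Ghysels, and Striaukas (2023), henceforth BBGS. Apart from the approximation error, it bounds the squared prediction error of the sparse-group LASSO (sg-LASSO) by a multiple of

$$
s\left(\frac{p}{\delta (NT)^{\kappa-1}}\right)^{2/\kappa}+\frac{s\log(p/\delta)}{NT} \tag{1}
$$

with probability at least $1-\delta-O\big(p^2s^{\tilde\kappa}(NT)^{1-\tilde\kappa}+p^2e^{-cNT/s^2}\big)$. The exponents $\kappa,\tilde\kappa>2$ reflect the tails and the persistence of the data. The panel enters this bound only through the product $NT$, and $p$ cannot exceed a power of it. We obtain three improvements.

First, for the same estimator and under the same assumptions, we replace $p$ by $p/s$ in (1), and we reduce the polynomial term further in short panels. This is the simplest case of an oracle inequality for a family of estimators that take medians over $2r-1$ batches of entities. For this family, $p/\delta$ is replaced by $(p/s\delta)^{1/r}$.

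Second, a suitable number of batches removes the polynomial term when $N\gtrsim\log p/\log(eT)$. We prove that this condition is sharp up to a constant.

Third, for fixed $N$ and $s$ we find the minimax rate up to logarithms. The critical dimension is $T^{aN}$, whereas (1) covers only dimensions below $T^{a/2}$. The second and third results assume exact sparsity and common second moments.

Two later panel studies are closest to ours. Gao, Liu, Peng, and Yan (2024) allow cross-sectional dependence, which we do not, and use a different dependence measure. Their dimension remains polynomial: $p=o(T^{q/2-1}\log^{q/2}p)$ with $q$ moments. Babii, Barbaglia, Ghysels, and Striaukas (2026) obtain a sparse-group rate that equals $s\log(ep/s)/NT$ for groups of bounded size. They assume a sub-Gaussian score and a sample restricted eigenvalue condition, and mention medians of means as a possible relaxation. We reach that rate without either assumption.

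Medians of means are classical; see Lugosi and Mendelson (2019). Robust sparse regression with independent observations is studied by Liu, Li, and Caramanis (2019) and Merad and Gaïffas (2022), among others, and Halder and Michailidis (2022) treat a single time series. Tu, Frostig, and Soltanolkotabi (2022) study the role of the number of trajectories in linear regression. The use of $p/s$ in the Gaussian LASSO penalty appears in Bellec, Lecué, and Tsybakov (2018). We are not aware of an earlier occurrence of the threshold $\log p/\log T$ or the rate $T^{-a}p^{1/N}$.

Section 2 defines the estimators. Section 3 states the oracle inequalities and Section 4 the minimax results. Section 5 concludes. Proofs and a sharp panel Fuk–Nagaev inequality are collected in the Appendix.

**Notation:** We write $[p]=\{1,\dots,p\}$, $\|X\|_q=(\mathbb E|X|^q)^{1/q}$, and $|b|_q$ for the $\ell_q$ norm. For a matrix, $|\cdot|_\infty$ is the largest absolute entry, and $|b|_\Gamma^2=b^\top\Gamma b$. The empirical norm is $\|\cdot\|_{NT}^2=|\cdot|_2^2/NT$. Medians of vectors and matrices are entrywise. The constants $c,C$, and those hidden in $\lesssim$, depend only on the quantities $M,q,a,\tilde q,\tilde a,\gamma_0,\omega$ introduced below, unless stated otherwise.

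## 2 High-dimensional panels

We observe $(y_{i,t},z_{i,t})$ for $i\in[N]$ and $t\in[T]$, where $z_{i,t}\in\mathbb R^p$ includes the intercept and $p\ge3$. The model is

$$
y_{i,t}=m_{i,t}+u_{i,t},\qquad \mathbb E[u_{i,t}z_{i,t}]=0,
$$

or $\mathbf y=\mathbf m+\mathbf u$ after stacking. A deterministic vector $\rho\in\mathbb R^p$ has approximation error $A=\|\mathbf m-\mathbf Z\rho\|_{NT}$.

For a partition $\mathcal G$ of $[p]$ and $\gamma\in[0,1]$, the sg-LASSO penalty is

$$
\Omega(b)=\gamma|b|_1+(1-\gamma)\sum_{G\in\mathcal G}|b_G|_2 .
$$

As in BBGS, the group sizes are bounded, and we put $\omega=\max_G|G|^{1/2}$. Let $S_0$ and $\mathcal G_0$ be the support and the group support of $\rho$. Let $s\in[1,p]$ satisfy $\sqrt s\ge\gamma|S_0|^{1/2}+(1-\gamma)|\mathcal G_0|^{1/2}$. Then $|b|_1\le\omega\Omega(b)$ and $|S_0|\le\omega^2s$.

Fix an odd number $K=2r-1\le N$. Split the entities into $K$ batches of at least $N_0=\lfloor N/K\rfloor$ entities each, and put $n_0=N_0T$. Let $\hat\Sigma_k$ and $\hat\psi_k$ be the averages of $z_{i,t}z_{i,t}^\top$ and $y_{i,t}z_{i,t}$ over batch $k$. Given $\lambda,\eta>0$, the *median sg-LASSO* is computed as follows.

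1. Let $\Gamma$ be a positive semidefinite matrix closest to $\operatorname{med}_k\hat\Sigma_k$ in $|\cdot|_\infty$.
2. Let $D_k$ be $\hat\Sigma_k-\Gamma$ with every entry clipped to $[-3\eta,3\eta]$. Put
$$
\Psi(v)=\operatorname{med}_k(\hat\psi_k-D_kv),\qquad F_{\mu,v}(b)=|b|_\Gamma^2-2\Psi(v)^\top b+2\mu\Omega(b).
$$
3. Let $L\ge0$ be the smallest integer with $2^L\lambda\ge\omega|\Psi(0)|_\infty$, and set $b_{L+1}=0$. For $\nu=L,\dots,0$, let $b_\nu$ minimize $F_{2^\nu\lambda,\,b_{\nu+1}}$. Return $\hat\rho=b_0$, or zero if some minimum is not attained.

Every optimization problem above is convex. The projection in step 1 is taken from Datta and Zou (2017), and gradually decreasing penalties are used by Agarwal, Negahban, and Wainwright (2012). The purpose of the clipping is the deterministic bound

$$
|\Psi(v)-\Psi(v')|_\infty\le3\eta|v-v'|_1 . \tag{2}
$$

Because of (2), the median has to be controlled only at the single point $\rho$, so that few batches suffice.

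When $K=1$, we have $\Gamma=\mathbf Z^\top\mathbf Z/NT$ and $D_1=0$. In that case $\hat\rho$ minimizes $\|\mathbf y-\mathbf Zb\|_{NT}^2+2\lambda\Omega(b)$ and is exactly the pooled estimator of BBGS.

## 3 Oracle inequalities

### 3.1 $\tau$-mixing

For a real process $(\xi_t)_{t\in\mathbb Z}$ with past $\mathcal M_t=\sigma(\xi_{t'}:t'\le t)$, define

$$
\tau_k=\sup_{j\ge1}\frac1j\sup_{t+k\le t_1<\dots<t_j}\Big\|\sup_f\big|\mathbb E[f(\xi_{t_1},\dots,\xi_{t_j})\mid\mathcal M_t]-\mathbb Ef(\xi_{t_1},\dots,\xi_{t_j})\big|\Big\|_1,
$$

where $f$ ranges over functions that are $1$-Lipschitz for $|\cdot|_1$. Fix $M\ge2$. We write $\xi\in\mathcal T(q,a)$ if $\xi$ is centered, $\sup_t\|\xi_t\|_q\le M$, and $\tau_k\le Mk^{-a}$ for all $k\ge1$.

Throughout, $q>2$ and $a>(q-1)/(q-2)$, so that

$$
\kappa=\frac{(a+1)q-1}{a+q-1}\in(2,q).
$$

The triple $(\tilde q,\tilde a,\tilde\kappa)$ obeys the same relations.

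### 3.2 Pooled regression

The first two assumptions are those of BBGS.

**Assumption 3.1 (Data).** *The processes $(u_{i,t},z_{i,t})_{t\in\mathbb Z}$ are independent over $i$. For all $i\in[N]$ and $j,l\in[p]$: (i) $(u_{i,t}z_{i,t,j})_t\in\mathcal T(q,a)$; (ii) $(z_{i,t,j}z_{i,t,l}-\mathbb E[z_{i,t,j}z_{i,t,l}])_t\in\mathcal T(\tilde q,\tilde a)$; (iii) $\sup_t\mathbb Ez_{i,t,j}^2\le M$.*

Mixing is required of each scalar product separately. Neither joint mixing nor stationarity is assumed.

**Assumption 3.2 (Covariance matrix).** *The eigenvalues of $\Sigma=(NT)^{-1}\sum_{i,t}\mathbb E[z_{i,t}z_{i,t}^\top]$ are at least $\gamma_0\in(0,1]$.*

**Assumption 3.3 (Regularization).** *For some $\delta\in(0,1)$, put $w=(p/s\delta)^{1/r}$. The clipping level is $\eta=\gamma_0/(1728\,\omega^2s)$, and $\lambda\ge C_0\Lambda$ for a sufficiently large constant $C_0$, where*

$$
\Lambda=\min\left\{\Big(\frac{w}{n_0^{\kappa-1}}\Big)^{1/\kappa},\Big(\frac{w}{N_0^{q-1}}\Big)^{1/q}\right\}+\sqrt{\frac{\log(ew)}{n_0}} .
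$$

**Assumption 3.4 (Batches).** *If $K>1$, then $A=0$ and $|\mathbb E\hat\Sigma_k-\Sigma|_\infty\le\eta/2$ for every $k$.*

The last assumption is empty for the original estimator. To state the result, put

$$
\vartheta=\min\big\{s^{\tilde\kappa}n_0^{1-\tilde\kappa},\ s^{\tilde q}N_0^{1-\tilde q}\big\}+e^{-cn_0/s^2}
$$

for a sufficiently small constant $c>0$.

**Theorem 3.1.** *Under Assumptions 3.1–3.4, with probability at least $1-\delta-p^2(C\vartheta)^r-p(Cs\vartheta)^r$,*

$$
|\hat\rho-\rho|_\Gamma^2\lesssim s\lambda^2+A^2\qquad\text{and}\qquad|\hat\rho-\rho|_1\lesssim s\lambda+A^2/\lambda .
$$

*If $A=0$, then also $|\hat\rho-\rho|_\Sigma^2\lesssim s\lambda^2$ on the same event.*

For $K=1$, this contains Theorem 3.1 of BBGS: their penalty level is admissible, and our exceptional probability is of no larger order. The choice $\lambda=C_0\Lambda$ gives

$$
\|\mathbf Z(\hat\rho-\rho)\|_{NT}^2\lesssim\min\left\{\frac{s^{1-2/\kappa}(p/\delta)^{2/\kappa}}{(NT)^{2-2/\kappa}},\ \frac{s^{1-2/q}(p/\delta)^{2/q}}{N^{2-2/q}}\right\}+\frac{s\log(ep/s\delta)}{NT}+A^2 .
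$$

The first entry of the minimum improves the polynomial term in (1) by the factor $s^{2/\kappa}$. The second entry does not involve the mixing exponent and gives a further gain in short panels.

Letting the number of batches grow removes the polynomial term.

**Corollary 3.1.** *Let Assumptions 3.1 and 3.2 hold with $A=0$, and suppose that $T^{-1}\sum_t\mathbb E[z_{i,t}z_{i,t}^\top]$ does not depend on $i$. There are constants $C_1,C_2$ such that the following holds. If*

$$
N\ge C_1\frac{\log(p/\delta)}{\log(eT)}\qquad\text{and}\qquad H:=\frac{NT}{\log(p/\delta)}\ge s^3,
$$

*then the estimator with $r=\lceil C_2\log(p/\delta)/\log H\rceil$, $\lambda=C_0\Lambda$, and $\eta$ as in Assumption 3.3 satisfies, with probability at least $1-2\delta$,*

$$
|\hat\rho-\rho|_\Sigma^2\lesssim\frac{s\log(ep/s\delta)}{NT}\qquad\text{and}\qquad|\hat\rho-\rho|_1\lesssim s\sqrt{\frac{\log(ep/s\delta)}{NT}} .
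$$

For fixed $\delta$, these are the minimax rates of sparse regression with $NT$ independent Gaussian observations; see Bellec, Lecué, and Tsybakov (2018). Here they hold with $2+\epsilon$ moments of the products, polynomial mixing, and $p$ as large as $(eT)^{cN}$.

## 4 Minimax rates

In this section $\tilde a=a$ and $s$ is a fixed positive integer. Let $\mathcal P$ be the class of panels that satisfy Assumptions 3.1 and 3.2 with $A=0$, $|S_0|\le s$, $|\rho|_1\le M$, and $\mathbb E[z_{i,t}z_{i,t}^\top]=\Sigma$ for all $i,t$. Estimators may be randomized.

**Theorem 4.1.** *Let $N,T\ge1$ and $p>2^{N+2}$. For every estimator $\tilde\rho$,*

$$
\sup_{\mathcal P}\Pr\Big(|\tilde\rho-\rho|_2\ge\tfrac1{50}\min\{1,\,T^{-a}p^{1/N}\}\Big)\ge\tfrac34 .
$$

The proof uses bounded variables, identically distributed entities, $\Sigma=I$, and one nonzero coefficient. The obstacle is therefore persistence alone. An irrelevant covariate can imitate a coefficient of size $x$ throughout one entity's sample with probability of order $T^{-a}/x$. Among $p$ covariates, one is likely to do so in all entities when $p(T^{-a}/x)^N$ is large.

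Together with Corollary 3.1, this determines the required size of the cross-section.

**Corollary 4.1.** *Let $0<\epsilon<1/50$. The smallest $N$ for which some estimator satisfies $\inf_{\mathcal P}\Pr(|\tilde\rho-\rho|_2\le\epsilon)\ge3/4$ is of order*

$$
1+\frac{\log p}{T\epsilon^2}+\frac{\log p}{\log(eT)},
$$

*with constants that may also depend on $s$.*

We next show that the exponent $1/N$ in Theorem 4.1 is exact. The estimator requires unanimity among the entities rather than a majority. Let $B$ be the smallest odd integer with $B\ge\log^2T$, and put

$$
\varepsilon_T=T^{-1/2}+T^{-a}p^{1/N},\qquad x=B^{a+7}\varepsilon_T,\qquad\sigma=B^4x .
$$

If $B^2x>1$, set $\check\rho=0$. Otherwise proceed as follows.

1. Take $2B$ consecutive time blocks of length $d=\lfloor T/2B\rfloor$ and keep the odd-numbered ones. For each entity $i$, let $\check\Sigma_i$ and $\check\psi_i$ be the medians of the $B$ block averages of $z_{i,t}z_{i,t}^\top$ and $y_{i,t}z_{i,t}$.
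2. For $J\subset[p]$, let $\check\rho^J$ equal $(\check\Sigma_{1,JJ})^{-1}\check\psi_{1,J}$ on $J$ and zero elsewhere. Set $\check\rho^J=0$ if $J$ is empty or the matrix is singular. For $j\in[p]$, put
$$
\check W_J(j)=\min_{i\in[N]}\big|(\check\psi_i-\check\Sigma_i\check\rho^J)_j\big|,\qquad\check P_J(j)\propto\exp\{\check W_J(j)/\sigma\}.
$$
3. Start from $J=\emptyset$. Repeat $B$ times: draw $j$ from $\check P_J$ and replace $J$ by $J\cup\{j\}$. Return $\check\rho=\check\rho^J$.

This is orthogonal matching pursuit with the exponential selection rule of McSherry and Talwar (2007). As in adaptive data analysis (Dwork et al., 2015), randomization makes the selected set nearly independent of the sample. This avoids a union bound over pairs or sets of covariates.

**Theorem 4.2.** *Fix $N$ and $s$, and let the constants depend on them as well. For all sufficiently large $T$, all $p\ge3$, and every panel in $\mathcal P$, with probability at least $1-C/\log^2T$,*

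$$
|\check\rho-\rho|_\Sigma\le C(\log T)^{2a+24}\min\big\{1,\ T^{-1/2}+T^{-a}p^{1/N}\big\}.
$$

Theorem 4.1 and Corollary 4.1 show that this rate is minimax up to the logarithmic factor. Up to logarithms, the parametric rate is therefore attainable exactly when $p\lesssim T^{(a-1/2)N}$, and consistency exactly when $p\ll T^{aN}$. Neither threshold depends on the number of moments.

For example, let $q=\tilde q=4$, $a=3$, and $N=5$. The bound (1) needs $p=o(T^{3/4})$, while consistent estimation is possible for $p$ almost as large as $T^{15}$.

## 5 Conclusions

Independent entities increase the admissible dimension of a slowly mixing panel regression exponentially. About $\log p/\log T$ of them are necessary for consistency, and the same order is sufficient for the Gaussian rate.

The results have limits. Those beyond $K=1$ need exact sparsity and homogeneous second moments. The tuning uses population quantities, and the logarithmic factor in Theorem 4.2 is not optimized. We do not treat fixed effects, cross-sectional dependence, or debiased inference.

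# APPENDIX

## A Proofs

### Proof of Theorem 3.1

*Step 1: the Gram matrix.* Theorem B.1, applied at level $\eta/2$, and Assumption 3.4 give

$$
\Pr(|\hat\Sigma_{k,jl}-\Sigma_{jl}|>\eta)\le\theta:=C\vartheta
$$

for all $k,j,l$. If $K=2r-1$ independent events each have probability at most $\pi$, then at least $r$ of them occur with probability at most $\binom Kr\pi^r\le(4\pi)^r$. Hence $|\operatorname{med}_k\hat\Sigma_k-\Sigma|_\infty\le\eta$ except with probability $p^2(4\theta)^r$. Since $\Sigma$ is positive semidefinite, this implies

$$
|\Gamma-\Sigma|_\infty\le2\eta. \tag{A.1}
$$

*Step 2: the score.* Let $g_k$ be the average of $u_{i,t}z_{i,t}$ over batch $k$. By Theorem B.1,

$$
\Pr(|g_{k,j}|>x)\le h(x):=C\min\{n_0^{1-\kappa}x^{-\kappa},N_0^{1-q}x^{-q}\}+4e^{-cn_0x^2}.
$$

Put $X_{k,j}=|g_{k,j}|$ if $|\hat\Sigma_{k,jl}-\Sigma_{jl}|\le\eta$ for all $l\in S_0$, and $X_{k,j}=\infty$ otherwise. These variables are independent over $k$, and $\Pr(X_{k,j}>x)\le h(x)+\omega^2s\theta$.

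Let $X_j=\operatorname{med}_kX_{k,j}$, and let $x^*$ solve $h(x^*)=\omega^2s\theta$. The function $h$ is decreasing, so $\Pr(X_j>x)\le(8h(x))^r$ for $x\le x^*$. Therefore

$$
\Pr\big(\max_jX_j>x^*\big)\le p(8\omega^2s\theta)^r,\qquad\Pr(X_j\wedge x^*>x)\le(8h(x))^r\quad\text{for all }x>0.
$$

Put $x_0=\lambda/4\omega$ and $c_0=1\wedge(\kappa/2-1)$. For $C_0$ large enough,

$$
8h(tx_0)\le c_0t^{-\kappa}/w\qquad\text{for all }t\ge1.
$$

For the polynomial part of $h$, this follows from the first term of $\Lambda$ and $q>\kappa$. For the exponential part, use the second term of $\Lambda$ and $(ew)^{-Ct^2}\le e^{-Ct^2}/w$ for $C\ge1$. Consequently,

$$
\sum_{j=1}^p\mathbb E(X_j\wedge x^*-x_0)_+^2\le px_0^2w^{-r}\int_1^\infty2c_0t^{1-\kappa}\,\mathrm dt\le\delta sx_0^2 .
$$

By Markov's inequality, with the probability stated in the theorem, (A.1) holds together with $\sum_j(X_j-x_0)_+^2\le sx_0^2$. We work on this event from now on. For every $\Delta\in\mathbb R^p$,

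$$
\sum_jX_j|\Delta_j|\le x_0|\Delta|_1+x_0\sqrt s|\Delta|_2\le\tfrac\lambda4\Omega(\Delta)+\lambda\sqrt s|\Delta|_2 .
$$

Put $g=\Psi(\rho)-\Gamma\rho$. If $K=1$, then $g=g_1+\mathbf Z^\top(\mathbf m-\mathbf Z\rho)/NT$ and $|g_{1,j}|\le X_j$. If $K>1$, then $A=0$ and

$$
g=\operatorname{med}_k\{g_k+(\hat\Sigma_k-\Gamma-D_k)\rho\}.
$$

Whenever $X_{k,j}<\infty$, (A.1) shows that no entry $(j,l)$ of $\hat\Sigma_k-\Gamma$ with $l\in S_0$ is clipped. The $j$th coordinate of the $k$th vector in the median is then $g_{k,j}$. So the $j$th coordinate of $g$ is at most $X_j$ in absolute value. In both cases,

$$
g^\top\Delta\le\tfrac\lambda4\Omega(\Delta)+\lambda\sqrt s|\Delta|_2+A|\Delta|_\Gamma . \tag{A.2}
$$

*Step 3: one convex program.* Suppose that

$$
\mu\ge\lambda\qquad\text{and}\qquad12\eta\omega^2\,\Omega(v-\rho)\le\mu. \tag{A.3}
$$

We claim that $F_{\mu,v}(\rho+\Delta)\le F_{\mu,v}(\rho)$ implies

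$$
|\Delta|_\Gamma^2+\mu\Omega(\Delta)\le72s\mu^2/\gamma_0+8A^2. \tag{A.4}
$$

By (2) and (A.3), $(\Psi(v)-\Psi(\rho))^\top\Delta\le\mu\Omega(\Delta)/4$. Splitting both parts of the penalty into active and inactive terms gives

$$
\Omega(\rho+\Delta)-\Omega(\rho)\ge\Omega(\Delta)-2\Big\{\gamma|\Delta_{S_0}|_1+(1-\gamma)\sum_{G\in\mathcal G_0}|\Delta_G|_2\Big\}\ge\Omega(\Delta)-2\sqrt s|\Delta|_2 .
$$

Expanding $F_{\mu,v}$ and using (A.2), we obtain

$$
|\Delta|_\Gamma^2+\mu\Omega(\Delta)\le6\mu\sqrt s|\Delta|_2+2A|\Delta|_\Gamma .
$$

By (A.1) and the choice of $\eta$,

$$
\gamma_0|\Delta|_2^2\le|\Delta|_\Sigma^2\le|\Delta|_\Gamma^2+\frac{\gamma_0}{864s}\Omega(\Delta)^2. \tag{A.5}
$$

Thus $6\sqrt s|\Delta|_2\le6\sqrt{s/\gamma_0}\,|\Delta|_\Gamma+\Omega(\Delta)/2$, and

$$
|\Delta|_\Gamma^2+\tfrac\mu2\Omega(\Delta)\le\big(6\mu\sqrt{s/\gamma_0}+2A\big)|\Delta|_\Gamma\le\tfrac12|\Delta|_\Gamma^2+\tfrac12\big(6\mu\sqrt{s/\gamma_0}+2A\big)^2 .
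$$

This proves (A.4). In particular, the sublevel set is compact and $F_{\mu,v}$ attains its minimum.

*Step 4: the iteration.* If $K=1$, then $\Psi$ is constant, so (A.4) applies to $\hat\rho-\rho$ with $v=\rho$ and $\mu=\lambda$.

If $K>1$, then $A=0$ and (A.4) yields

$$
12\eta\omega^2\,\Omega(\Delta)\le\mu/2. \tag{A.6}
$$

Put $\mu^*=\max\{2^L\lambda,\,12\eta\omega^2\Omega(\rho)\}$. The pair $(\mu^*,0)$ satisfies (A.3). Since $\mu^*\ge\omega|\Psi(0)|_\infty$, we have $F_{\mu^*,0}(0)=0\le F_{\mu^*,0}(\rho)$. Applying (A.6) to $\Delta=-\rho$ forces $\mu^*=2^L\lambda$. So $(2^L\lambda,b_{L+1})$ satisfies (A.3).

By (A.6) and downward induction, $(2^\nu\lambda,b_{\nu+1})$ satisfies (A.3) for every $\nu=L,\dots,0$. Hence (A.4) again holds for $\hat\rho-\rho$ with $\mu=\lambda$. The three bounds follow from (A.4), $|\cdot|_1\le\omega\Omega$, and (A.5). ∎

### Proof of Corollary 3.1

Write $\mathcal L=\log(p/\delta)\ge1$. Take $C_2=\max\{9/(\tilde\kappa-2),\,2/(\kappa-2)\}$, and then take $C_1$ large. The condition on $N$ gives

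$$
H\ge C_1T/\log(eT)\ge C_1\vee\sqrt{eT}.
$$

Since $K\le1\vee(3C_2\mathcal L/\log H)$, it follows that $K\le N$ and $K\le\mathcal L$. Thus $n_0\ge NT/2K\ge H/2$. Assumption 3.4 holds because $\mathbb E\hat\Sigma_k=\Sigma$.

From $s\le H^{1/3}$ we get $s\vartheta\lesssim H^{-2(\tilde\kappa-2)/3}$. So $Cs\vartheta\le H^{-(\tilde\kappa-2)/3}$ for $C_1$ large, and

$$
p^2(C\vartheta)^r+p(Cs\vartheta)^r\le2p^2e^{-3\mathcal L}\le\delta .
$$

Next, $w\le e^{\mathcal L/r}\le H^{1/C_2}\le(2n_0)^{\kappa/2-1}$. The first term of $\Lambda$ is therefore $O(n_0^{-1/2})$, and

$$
\Lambda^2\lesssim\frac{\log(ew)}{n_0}\le\frac{4\{r+\log(p/s\delta)\}}{NT}.
$$

Finally, $\mathcal L\le\log(p/s\delta)+\frac13\log H$ gives $r\lesssim\log(ep/s\delta)$. Apply Theorem 3.1. ∎

### Proof of Theorem 4.1

Put $\pi=\{4/(p-1)\}^{1/N}\le1/2$ and $x=\min\{1,T^{-a}/4\pi\}$. Then $x\ge\frac1{32}\min\{1,T^{-a}p^{1/N}\}$. For each $l\in\{2,\dots,p\}$ we construct a panel in $\mathcal P$ with $\rho=xe_l$, where $e_l$ is the $l$th coordinate vector.

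Partition $\mathbb Z$ into consecutive windows of length $T$, one of which is $[T]$. Take the following independent variables:

- signs $y_{i,t}$, uniform on $\{-1,1\}$;
- variables $U_{i,t,j}$, uniform on $(-1,1)$;
- for each entity, each window, and each $j\notin\{1,l\}$, a drift equal to $x$, $-x$, or $0$ with probabilities $\pi$, $\pi$, and $1-2\pi$.

The drift of coordinate $l$ always equals $x$. Let $\zeta_{i,t,j}$ be the drift in force at time $t$. Set $z_{i,t,1}=1$ and, for $j\ge2$,

$$
\chi_{i,t,j}=\operatorname{sign}(\zeta_{i,t,j}-U_{i,t,j}),\qquad z_{i,t,j}=y_{i,t}\chi_{i,t,j}.
$$

The signs $\chi_{i,t,j}$ are independent over $j$, with mean $x$ for $j=l$ and mean zero otherwise. Hence $\mathbb E[z_{i,t}z_{i,t}^\top]=I$ and $\mathbb E[y_{i,t}z_{i,t}]=xe_l$. The error $u_{i,t}=y_{i,t}(1-x\chi_{i,t,l})$ is orthogonal to $z_{i,t}$. All processes in Assumption 3.1 are bounded by $2$.

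To check mixing, let $\xi$ be one of these processes. Define $\xi^0$ by replacing each $\chi_{i,t,j}$, $j\ne l$, with $\operatorname{sign}(-U_{i,t,j})$. Each replacement changes the sign by $\mathbb E|\zeta_{i,t,j}|=2\pi x$ in $L_1$. A score involves at most one such sign, multiplied by a factor bounded by $2$. A product of covariates involves at most two such signs. Thus $\|\xi_t-\xi_t^0\|_1\le4\pi x$.

The future of $\xi^0$ is independent of the past of $\xi$. By Lemma B.1(iii), $\tau_k\le8\pi x\le2T^{-a}$ for all $k\ge1$. Different windows are independent, so $\tau_k=0$ for $k\ge T$. Therefore $\tau_k\le2k^{-a}$ and the panel belongs to $\mathcal P$.

Now draw $l$ uniformly and reveal all drifts in the observed window. Given these drifts, the law of the data does not depend on $l$. Let $\mathcal A$ be the set of coordinates whose drift equals $x$ in every entity. Relative to the law under which all drifts are random, the likelihood of $l$ is $\pi^{-N}\mathbf 1\{l\in\mathcal A\}$. The posterior is therefore uniform on $\mathcal A$.

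Since $|\mathcal A|-1$ is binomial with parameters $p-2$ and $\pi^N$, any rule identifies $l$ with probability at most

$$
\mathbb E\frac1{|\mathcal A|}\le\frac1{(p-1)\pi^N}=\frac14 .
$$

An estimation error below $x/\sqrt2$ identifies $l$. The result follows because $32\sqrt2<50$. ∎

### Proof of Corollary 4.1

Sufficiency follows from Corollary 3.1 with singleton groups and $\delta=1/8$.

For necessity, suppose first that $N\le\log p/\{3a\log(eT)\}$. Then $p>2^{N+2}$ and $p^{1/N}\ge T^a$, so Theorem 4.1 rules out accuracy $\epsilon$.

Next, consider i.i.d. observations with an intercept, independent uniform signs as the other covariates, and an independent Gaussian error of $L_q$ norm one. The $2p$ models with $\rho=\pm2\epsilon e_j$ lie in $\mathcal P$ and are more than $2\epsilon$ apart. Each has Kullback–Leibler divergence at most $CNT\epsilon^2$ from the model with $\rho=0$. By Fano's inequality, success probability $3/4$ requires

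$$
CNT\epsilon^2\ge\tfrac34\log(2p)-\log2\ge\tfrac14\log(2p).\qquad∎
$$

### Proof of Theorem 4.2

We have $|\Sigma|_\infty\le M$ and hence $|\rho|_\Sigma\le M^{3/2}$. This settles the case $B^2x>1$. Assume from now on that $B^2x\le1$, which implies $\varepsilon_T\le1$ and $p\le T^{aN}$. Put $\psi=\Sigma\rho$.

*Step 1: one entity and one moment.* Let $\xi$ be a process from Assumption 3.1, and let $V_1,\dots,V_B$ be its retained block averages. By Lemma B.1, there are independent centered $V_b^*$ with $\operatorname{Var}V_b^*\le C/d$ and $\mathbb E|V_b-V_b^*|\le Md^{-a}$. Put $\alpha=1/\{4(s+1)\}$ and $x'=x/\{2(1+M)\}$.

By Chebyshev's inequality, $\Pr(|V_b^*|>x')\le CB/(Tx^2)\le\alpha/2$ for large $T$. Hoeffding's and Markov's inequalities then give

$$
\begin{aligned}
\Pr\big(\#\{b:|V_b^*|>x'\}\ge\alpha B\big)&\le e^{-cB},\\
\Pr\big(\#\{b:|V_b-V_b^*|>x'\}\ge\alpha B\big)&\le CB^aT^{-a}/x .
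\end{aligned}
$$

Both bounds are $O(B^{-7}p^{-1/N})$, the first because $B\ge\log^2T$ and $p^{1/N}\le T^a$. Outside these two events, fewer than $B/\{2(s+1)\}$ blocks have $|V_b|>x/(1+M)$.

Apply this to each of the at most $s+1$ processes on the right of

$$
y_{i,t}z_{i,t,j}-\psi_j=u_{i,t}z_{i,t,j}+\sum_{l\in S_0}\rho_l(z_{i,t,j}z_{i,t,l}-\Sigma_{jl}).
$$

Since $|\rho|_1\le M$, a majority of the block averages on the left are then at most $x$ in absolute value. We conclude that any given entry of $\check\psi_i-\psi$ or $\check\Sigma_i-\Sigma$ exceeds $x$ in absolute value with probability $O(B^{-7}p^{-1/N})$.

*Step 2: a fixed set.* Fix $J$ with $|J|\le B$. Let $\rho^J$ be the $|\cdot|_\Sigma$-projection of $\rho$ onto the vectors supported in $J$. Then $|\rho^J|_\Sigma\le M^{3/2}$ and $|\rho^J|_1\lesssim\sqrt B$. Define the population counterparts

$$
W_J(j)=|(\psi-\Sigma\rho^J)_j|,\qquad P_J(j)\propto\exp\{W_J(j)/\sigma\}.
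$$

Call entity $i$ *accurate at $j$* if $\check\psi_{i,j}$ and all $\check\Sigma_{i,jl}$, $l\in J$, are within $x$ of their targets. By Step 1, this fails with probability at most $\pi=CB^{-6}p^{-1/N}$, independently over $i$. Consider three events:

- (a) entity 1 is accurate at every $j\in J$;
- (b) at every $j\in[p]$, some entity is accurate;
- (c) the set of $j$ at which some entity is inaccurate has $P_J$-mass at most $B^{-2}$.

By union bounds and Markov's inequality, they fail with probabilities at most $B\pi$, $p\pi^N$, and $NB^2\pi$, respectively. The sum is $O(B^{-4})$.

On (a), the smallest eigenvalue of $\check\Sigma_{1,JJ}$ is at least $\gamma_0-Bx\ge\gamma_0/2$. Since $(\psi-\Sigma\rho^J)_J=0$, we also have $|(\check\psi_1-\check\Sigma_1\rho^J)_J|_\infty\lesssim\sqrt Bx$. Hence

$$
|\check\rho^J-\rho^J|_1\le\sqrt B\,|\check\rho^J-\rho^J|_2\lesssim B^{3/2}x. \tag{A.7}
$$

If, in addition, entity $i$ is accurate at $j$, then for large $T$

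$$
\big|(\check\psi_i-\check\Sigma_i\check\rho^J)_j-(\psi-\Sigma\rho^J)_j\big|\le x+x|\rho^J|_1+(M+x)|\check\rho^J-\rho^J|_1\le B^2x=\sigma/B^2 .
$$

So on (a)–(c), $\check W_J\le W_J+\sigma/B^2$ everywhere, and $\check W_J\ge W_J-\sigma/B^2$ on a set of $P_J$-mass at least $1-B^{-2}$. It follows that

$$
\check P_J(j)\le e^{2/B^2}(1-B^{-2})^{-1}P_J(j)\qquad\text{for all }j .
$$

The total variation distance between the two laws is then at most $1-e^{-2/B^2}(1-B^{-2})\le3B^{-2}$. Adding the failure probabilities,

$$
\mathbb E\,\mathrm{TV}(\check P_J,P_J)\lesssim B^{-2}\qquad\text{for every fixed }J\text{ with }|J|\le B. \tag{A.8}
$$

*Step 3: coupling the selections.* Independently of the data, generate $J_0^*=\emptyset,J_1^*,\dots,J_B^*$ by running the algorithm with $P_J$ in place of $\check P_J$.

Couple the actual algorithm to this chain as follows. At state $J$, it accepts the population draw $j$ with probability $1\wedge\{\check P_J(j)/P_J(j)\}$. At its first rejection, it draws from the normalized measure $(\check P_J-P_J)_+$ and continues on its own. This gives the algorithm its correct conditional law.

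Since each $J_k^*$ is independent of the data, (A.8) bounds the probability of any rejection by

$$
\sum_{k<B}\mathbb E\,\mathrm{TV}(\check P_{J_k^*},P_{J_k^*})\lesssim1/B .
$$

For the same reason, (A.7) holds at $J=J_B^*$ with probability $1-O(B^{-4})$.

*Step 4: convergence of the population chain.* A draw $j$ from $P_J$ satisfies $W_J(j)\ge\max W_J-B\sigma$ except with probability $pe^{-B}$. For large $T$, this holds at all $B$ steps with probability at least $1-1/B$. We work on that event.

Put $\mathcal E_J=|\rho-\rho^J|_\Sigma^2$. The vector $\psi-\Sigma\rho^J$ vanishes on $J$, and outside $J$ the vector $\rho-\rho^J$ is supported in $S_0$. Therefore

$$
\mathcal E_J=(\rho-\rho^J)^\top(\psi-\Sigma\rho^J)\le\max W_J\cdot\sqrt{s\mathcal E_J/\gamma_0}.
$$

If $\mathcal E_J>4sB^2\sigma^2/\gamma_0$, the selected $j$ thus has $W_J(j)^2\ge\gamma_0\mathcal E_J/4s$. Optimizing over coordinate $j$ alone gives

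$$
\mathcal E_{J\cup\{j\}}\le\mathcal E_J-\frac{W_J(j)^2}{M}\le\Big(1-\frac{\gamma_0}{4sM}\Big)\mathcal E_J .
$$

Since $\mathcal E_J$ never increases along the chain,

$$
\mathcal E_{J_B^*}\le4sB^2\sigma^2/\gamma_0+M^3e^{-cB}\lesssim B^2\sigma^2 .
$$

Combining this with Step 3 and (A.7), we obtain $|\check\rho-\rho|_\Sigma\lesssim B\sigma=B^{a+12}\varepsilon_T$ with probability $1-O(1/B)$. ∎

## B Concentration and coupling inequalities

We use two published results. The first is Corollary 4 of Fuk and Nagaev (1971): independent centered variables $V_b$ satisfy, for $q>2$ and $v>0$,

$$
\Pr\Big(\Big|\sum_bV_b\Big|>v\Big)\le C_qv^{-q}\sum_b\mathbb E|V_b|^q+2\exp\Big(-\frac{c_qv^2}{\sum_b\mathbb EV_b^2}\Big). \tag{B.1}
$$

The second is Lemma 5 of Dedecker and Prieur (2004). Let $V$ be a real integrable variable, $\mathcal M$ a $\sigma$-algebra, and $U$ a uniform variable independent of $\mathcal M\vee\sigma(V)$. Then there is an $\mathcal M\vee\sigma(V,U)$-measurable variable $V^*$, distributed as $V$ and independent of $\mathcal M$, such that

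$$
\|V-V^*\|_1=\Big\|\sup_{f\in\mathrm{Lip}_1}\big|\mathbb E[f(V)\mid\mathcal M]-\mathbb Ef(V)\big|\Big\|_1 .
$$

The following facts are standard; parts (i) and (ii) are also used by BBGS.

**Lemma B.1.** *(i) If $\xi\in\mathcal T(q,a)$, a sum of $d$ consecutive terms has variance at most $Cd$.*

*(ii) Let $\xi\in\mathcal T(q,a)$, and let $V_1,V_2,\dots$ be its sums over successive blocks of at most $d$ dates, separated by at least $d$ omitted dates. There are independent variables $V_b^*$, which are functions of $\xi$ and auxiliary uniforms, such that $V_b^*$ is distributed as $V_b$ and $\|V_b-V_b^*\|_1\le Md^{1-a}$.*

*(iii) Let $\xi,\xi^0$ be integrable processes such that $(\xi^0_{t'})_{t'>t}$ is independent of $(\xi_{t'})_{t'\le t}$ for every $t$. Then the coefficients of $\xi$ satisfy $\tau_k\le2\sup_t\|\xi_t-\xi_t^0\|_1$ for $k\ge1$.*

*Proof.* (i) The variable $Y=\mathbb E[\xi_{t+k}\mid\mathcal M_t]$ has $\|Y\|_1\le\tau_k$ and $\|Y\|_q\le M$. Hölder's inequality and interpolation give

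$$
|\mathbb E\xi_t\xi_{t+k}|\le M\|Y\|_{q/(q-1)}\le M^{q/(q-1)}\tau_k^{(q-2)/(q-1)},
$$

which is summable in $k$.

(ii) Apply the coupling result successively, with $\mathcal M=\sigma(V_1,\dots,V_{b-1})$ and a fresh uniform each time. Then $V_b^*$ is jointly independent of the earlier sums and uniforms, and hence of $V_1^*,\dots,V_{b-1}^*$. A sum is $1$-Lipschitz, so the coupling cost is at most $d\tau_{d+1}$.

(iii) For a $1$-Lipschitz $f$, replace $\xi$ by $\xi^0$ in both expectations in the definition of $\tau_k$. The resulting expectations coincide. Uniformly in $f$, each replacement costs at most the corresponding conditional or unconditional mean of $\sum_{l\le j}|\xi_{t_l}-\xi^0_{t_l}|$. ∎

BBGS suggest that a finer argument might reduce the effect of serial dependence on concentration over $N$. The next theorem shows exactly when this is possible. The first entry of the minimum is theirs, and the upper bound follows their blocking argument. Sharpness results for a single slowly mixing chain appear in Dedecker, Gouëzel, and Merlevède (2016).

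**Theorem B.1.** *Let $(\xi_{i,t})_t\in\mathcal T(q,a)$ be independent over $i\in[N]$. Put $S=\sum_{i\le N}\sum_{t\le T}\xi_{i,t}$, with $t$ ranging over $[T]$, and*

$$
Q(v)=N\min\{Tv^{-\kappa},\,T^qv^{-q}\}.
$$

*Then for every $v>0$,*

$$
\Pr(|S|>v)\le CQ(v)+4e^{-cv^2/NT}.
$$

*Conversely, for all $N,T$ and $v\ge1$, some such array satisfies $\Pr(|S|>v)\ge c\{1\wedge Q(v)\}$.*

The polynomial term is thus free of the mixing exponent exactly when $v\ge T^{1+a/(q-1)}$.

*Proof.* The upper bound is trivial for $v<1$. For $v\ge1$, put $d^*=v^{(q-1)/(a+q-1)}$ and $d=\lfloor d^*\rfloor\wedge T$. Then

$$
Q(v)=NT(d^*\wedge T)^{q-1}v^{-q},\qquad v^{-\kappa}=(d^*)^{-a}/v .
$$

Cut each series into at most $2T/d$ blocks of length $d$, the last possibly shorter. Apply Lemma B.1(ii) separately to the odd and the even blocks, with independent uniforms across entities. Each block sum has $L_q$ norm at most $Md$ and variance at most $Cd$. Applying (B.1) to the two coupled sums and Markov's inequality to the coupling error gives

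$$
\Pr(|S|>v)\le CNTd^{q-1}v^{-q}+4e^{-cv^2/NT}+CNTd^{-a}/v .
$$

If $d=T$, each entity is a single block, no coupling is needed, and the last term is absent. Otherwise $d^*/2\le d\le d^*<T$, and the last term is at most $CQ(v)$. This proves the upper bound.

For the converse, put $\beta=2v/d\ge2$. Independently on each of the $N\lfloor T/d\rfloor$ complete blocks, let $\xi$ be constant. It equals $\beta$ or $-\beta$ with probability $\beta^{-q}/2$ each, and zero otherwise. Set $\xi=0$ at all other dates.

Then $\|\xi_{i,t}\|_q\le1$ and $\tau_k=0$ for $k\ge d$. Since $\beta\ge d^{a/(q-1)}$, Lemma B.1(iii) with $\xi^0=0$ gives $\tau_k\le2\beta^{1-q}\le2d^{-a}$. So each series belongs to $\mathcal T(q,a)$.

The block sums are independent and symmetric, and a nonzero one has absolute value $2v$. Lévy's inequality yields

$$
\Pr(|S|>v)\ge\tfrac12\Pr(\text{some block is nonzero})\ge\tfrac14\min\{1,\,N\lfloor T/d\rfloor\beta^{-q}\}\ge c\{1\wedge Q(v)\}.\qquad∎
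$$
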